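# Causal Bandits with a Confounded Dose: Minimax Regret and Adaptation to $d$-Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an observed mediator with $K$ values $d$-separates the intervention from the reward, regret $\tilde O(\sqrt{KT})$ is attainable for any number of interventions. In general, a hidden common cause of the mediator and the reward destroys this advantage. We show that much of it survives when the mediator is an ordered dose and there are no defiers. With an unrestricted number of interventions, the minimax regret is $\tilde\Theta(K^{2/3}T^{2/3})$. We also determine the Pareto frontier between regret with and without confounding, including its dependence on the number of doses and the number of interventions. For very large action sets, testing whether confounding matters is cheaper than correcting for it by a factor of $\sqrt K$. A policy can therefore be minimax optimal under confounding and still gain that factor when confounding is absent.

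## 1 Introduction

An experimenter wants the best of many interventions, each of which affects the reward only through an observed variable $Z$. Suppose $Z$ takes $K$ values and its distribution under each intervention is known. If $Z$ is a $d$-separator, the C-UCB algorithm has regret $\tilde O(\sqrt{KT})$ however large the action set $\mathcal A$ is [1, 2].

Bilodeau, Wang and Roy [1] point out that the underlying *conditionally benign* property can fail without any direct effect of the action. Their example has a hidden variable $U$:
$$A\to Z\to Y,\qquad Z\leftarrow U\to Y .$$
Their adaptive guarantees, and the optimal ones of Liu, Attias and Roy [3], treat this graph as an arbitrary environment. Those guarantees are vacuous for it once $|\mathcal A|\ge T$.

Yet this graph describes any experiment in which subjects choose their own dose. For example, $A$ may be a schedule of subsidies, $Z$ the number of therapy sessions attended, and $U$ the patient's motivation. A standard assumption in such studies is that there are no defiers. Under this assumption, how much of the value of a $d$-separator survives confounding? What does it cost not to know whether confounding is present?

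**Contributions.** We answer both questions up to logarithmic factors. Write $R_B$ for worst-case regret in conditionally benign environments and $R_M$ for worst-case regret with confounding but no defiers. For an unrestricted number of actions, the attainable nontrivial pairs are exactly those with
$$R_B\gtrsim\sqrt{KT},\qquad R_M\gtrsim K^{2/3}T^{2/3},\qquad R_BR_M^2\gtrsim K^{3/2}T^2 .$$
Corollary 6.1 also gives the dependence on $|\mathcal A|$.

The exponent $2/3$ does not grow with $K$, although the marginals have $K-1$ degrees of freedom. Treating the problem as a Lipschitz bandit would give $T^{K/(K+1)}$. In addition, partial adaptation is free: a minimax optimal policy can have benign regret $\tilde O(K^{1/6}T^{2/3})$. Against arbitrary environments, by contrast, a minimax optimal policy gains nothing in the worst benign case [1].

## 2 Preliminaries

### 2.1 Problem Setting

The action set $\mathcal A$ is finite, the doses are $[K]=\{1,\dots,K\}$ with $K\ge2$, and rewards lie in $[0,1]$. An *environment* $\nu$ gives a law $\nu_a$ of $(Z,Y)$ for each action. In round $t$, a possibly randomized policy $\pi$ selects $A_t$ and observes a fresh draw from $\nu_{A_t}$. Define
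$$q_a(z)=\mathbb P_a(Z=z),\quad F_a(z)=\mathbb P_a(Z\le z),\quad m_a(z)=\mathbb E_a[Y\mathbf 1\{Z=z\}],\quad f(a)=\sum_z m_a(z).$$
The policy knows $T$ and the marginals $(q_a)$. Its regret is
$$R_{\nu,\pi}(T)=T\max_af(a)-\mathbb E\sum_{t\le T}f(A_t).$$
An environment is *conditionally benign* if the law of $Y$ given $Z$ can be chosen independently of the action.

The notation $\tilde O$ hides universal constants and fixed powers of $\log(2KT)$. It never hides $\log|\mathcal A|$.

### 2.2 Existing Guarantees

We use two known results.

- In conditionally benign environments with known marginals and $K\le T$, C-UCB has regret $\tilde O(\sqrt{KT})$ over any horizon of at most $T$ rounds, for every finite action set [1, Theorem 4.3; 2].
- Every policy has regret $\Omega(\min\{T,\sqrt{nT}\})$ on some Bernoulli bandit with $n\ge2$ arms [4].

## 3 Monotone Environments

**Definition 3.1.** An environment is *monotone* if there are jointly distributed potential doses $Z(a)$ and potential rewards $Y(z)\in[0,1]$ such that:

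1. $\nu_a$ is the law of $(Z(a),Y(Z(a)))$.
2. For all $a,b,z$, one of the events $\{Z(a)\le z\}$ and $\{Z(b)\le z\}$ almost surely contains the other.

Potential doses and rewards may be arbitrarily dependent. Condition 2 says that a change of action moves subjects across each threshold in only one direction. The direction may depend on the threshold, so an action can draw subjects toward the middle doses.

Condition 2 follows from the monotonicity assumption of Imbens and Angrist [5]. It also holds whenever every $Z(a)$ is a nondecreasing function of one hidden scalar. In particular, every conditionally benign environment is monotone: generate the doses as quantiles of one uniform variable, and draw the potential rewards independently of it.

Some restriction of this kind is necessary.

**Proposition 3.2.** *Under condition 1 alone, the minimax regret is $\Omega(\min\{T,\sqrt{|\mathcal A|T}\})$ for $|\mathcal A|\ge2$, even when $K=2$.*

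Our upper bounds use monotonicity only through the following form of the marginal treatment effect identity [6].

**Lemma 3.3.** *In a monotone environment,*
$$m_a(z)=G_z(F_a(z))-H_z(F_a(z-1))$$
*for nondecreasing $1$-Lipschitz functions $G_z,H_z$ that do not depend on $a$.*

Proofs are in the appendices.

## 4 Impossibility Result

Fix $K$, $T$ and a bound $N$ on the number of actions. Call $(R_B,R_M)$ *realizable* if, for every family of at most $N$ marginals, some policy has

- regret at most $R_B$ in all conditionally benign environments with those marginals, and
- regret at most $R_M$ in all monotone environments with those marginals.

**Theorem 4.1.** *There are universal constants $c>0$ and $C\ge1$ such that the following holds. Let $\kappa\in[1,K]$, $T\ge K\kappa$ and $N\ge CTe^\kappa$. Every realizable pair satisfies*
$$R_B\ge c\sqrt{KT},\qquad R_M\ge c\,(K\kappa)^{1/3}T^{2/3}.$$
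*If $R_M\le T/1024$, it also satisfies*
$$R_BR_M^2\ge c\,K\min\{\sqrt K,\kappa\}\,T^2 .$$

The proof builds many blocks of actions that reveal nothing about one another. Within a block, confounding is described by a hidden sign vector. Detecting that a sign vector is present can be easier than deciding whether it matches an available action. This accounts for the different coefficients in the last two bounds.

## 5 Adaptive Results

Let $|\mathcal A|\le N$, and set
$$D=\min\{K,\,1+\log N\},\qquad \Lambda=\lceil C_0\log(2KT)\rceil,$$
where $C_0$ is a sufficiently large universal constant.

We use two procedures. Each takes a nonempty set $\mathcal A'\subseteq\mathcal A$ and a resolution $h\in[1/(2T),1/2]$, and plays only actions in $\mathcal A'$. Call $\hat f$ *accurate* if $|\hat f(a)-f(a)|\le12\Lambda h$ for all $a\in\mathcal A'$.

**Proposition 5.1 (Estimate).** *There is a procedure that uses $\tilde O(KDh^{-3})$ rounds and, in every monotone environment, returns an accurate $\hat f$ with probability at least $1-T^{-2}$.*

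**Proposition 5.2 (Test).** *There is a procedure that uses $\tilde O(K^{3/2}h^{-3})$ rounds and either rejects or returns an estimate. In every monotone environment, it returns an inaccurate estimate with probability at most $T^{-2}$. In every conditionally benign environment, it rejects with probability at most $T^{-2}$.*

Both procedures view $m_a(z)$ as a potential difference along an edge joining $F_a(z-1)$ to $F_a(z)$. We select a small list of actions whose edges join these endpoints by many short, disjoint paths. **Estimate** averages over the paths. **Test** uses the fact that a large violation of the benign model on one edge must appear somewhere on every such path.

**Algorithm** $\pi_\eta$**.** Start with $\mathcal A'=\mathcal A$. For $h=1/2,1/4,\dots$, ending with the first $h\le\eta$:

1. If $D>\sqrt K$, run **Test**.
2. If **Test** was skipped or rejected, run **Estimate**.
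3. Keep the actions with $\hat f(a)\ge\max_{b\in\mathcal A'}\hat f(b)-24\Lambda h$.

Then run C-UCB afresh on the surviving actions. Stop whenever round $T$ is reached.

**Theorem 5.3.** *Let $(KD/T)^{1/3}\le\eta\le1$. In every monotone environment,*
$$R_{\nu,\pi_\eta}(T)=\tilde O(\eta T).$$
*In every conditionally benign environment,*
$$R_{\nu,\pi_\eta}(T)=\tilde O\big(\sqrt{KT}+K\min\{\sqrt K,D\}\,\eta^{-2}\big).$$

## 6 Pareto Frontier

**Corollary 6.1.** *Let $N\ge3CT$ and $T\ge KD$. Up to powers of $\log(2KT)$, a pair with $R_M\le T/1024$ is realizable if and only if*
$$R_B\ge\sqrt{KT},\qquad R_M\ge(KD)^{1/3}T^{2/3},\qquad R_BR_M^2\ge K\min\{\sqrt K,D\}\,T^2.$$
*The minimax regret over monotone environments is $\tilde\Theta((KD)^{1/3}T^{2/3})$.*

*Proof.* For the upper bounds, take $\eta=R_M/T$ or $\eta=(KD/T)^{1/3}$ in Theorem 5.3. For the lower bounds, take $\kappa=\min\{K,\log(N/(CT))\}$ in Theorem 4.1. Then $1\le\kappa\le D\le\kappa(2+\log(CT))$. ∎

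Among policies with the minimax rate $R_M=(KD)^{1/3}T^{2/3}$, the best benign rate is therefore
$$\sqrt{KT}+R_M\min\{1,\sqrt K/D\}.$$
Free adaptation begins when $\log N$ exceeds $\sqrt K$. The gain reaches a factor of $\sqrt K$ when $\log N$ reaches $K$.

## 7 Related Work

**Causal bandits.** The adaptivity question, and the use of a hypothesis test to address it, come from [1]. The closest result is the frontier of [3], on which the product of benign and unrestricted regret is of order $|\mathcal A|T$. Our lower bound borrows the device of a safe action from these papers. Eldowa et al. [7] and Drazkowski et al. [8] refine the benign guarantees and allow adversarial rewards. In their models, the mediator is drawn independently of the current reward vector.

**Noncompliance.** Kallus [9] and Della Penna [10] treat arms as instruments and use homogeneity assumptions to learn treatment effects. We assume no homogeneity and seek the best instrument in a large set.

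**Nonparametric bandits.** For $K=2$, Lemma 3.3 gives a one-dimensional Lipschitz bandit, where the rate $T^{2/3}$ is classical [11]. Tradeoffs of a similar shape occur in adaptation to smoothness [12]. The new difficulty for larger $K$ is uniform estimation on an arbitrary set of surviving actions. Generic least-squares bounds multiply the discretization error by the square root of the dimension [13]. Castiglioni, Lunghi and Marchesi [14] meet a related obstacle for bivariate distribution functions.

**Borrowed techniques.** Our design stacks greedy graph spanners [15], as Koutis [16] does for sparsification. The square-root cost of testing and its lower bound follow ideas from distribution testing [17]. Foster, Krishnamurthy and Luo [18] exploit cheap tests for contextual model selection. We also use Kiefer–Wolfowitz designs [19], Levin's allocation of effort across scales [20], and a second-moment form of Wyner's soft covering argument [21].

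## 8 Discussion

An ordered mediator remains useful under hidden confounding, provided that there are no defiers. Our results assume exact marginals, and the policy enumerates the actions, so we claim no computational efficiency for exponentially large action sets. The lower bounds use actions that move different thresholds in different directions. They need not be tight in $K$ under the stronger assumption that all potential doses are totally ordered.

## Appendix A: Proofs for Monotone Environments

*Proof of Proposition 3.2.* Let $U$ be uniform on $\{1,2\}$ and let $Y(z)=\mathbf 1\{z=U\}$. Using a coin independent of $U$, set $Z(a)=U$ with probability $p_a$ and $Z(a)=3-U$ otherwise. Under action $a$, the dose is uniform and independent of the reward, which is Bernoulli$(p_a)$. This embeds every Bernoulli bandit. ∎

*Proof of Lemma 3.3.* On the finitely many arguments needed, define
$$G_z(F_a(z))=\mathbb E[Y(z)\mathbf 1\{Z(a)\le z\}],\qquad H_z(F_a(z-1))=\mathbb E[Y(z)\mathbf 1\{Z(a)\le z-1\}].$$
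For a fixed threshold the events are nested, and $0\le Y(z)\le1$. Hence both functions are well defined, and their increment from $x$ to $x'\ge x$ lies in $[0,x'-x]$. Their difference is $m_a(z)$. ∎

## Appendix B: Proofs of the Upper Bounds

We use Bernstein's inequality in the following form. Suppose independent centered variables have absolute value at most $b$ and total variance at most $v$. Their sum has absolute value at most $\sqrt{2vx}+2bx/3$ with probability at least $1-2e^{-x}$.

### B.1 A Design with Many Short Paths

Fix $\mathcal A'$ and $h$. Call a dose $z$ *relevant* to $a$ if $q_a(z)\ge h/K$. Its *scale* $\ell_a(z)$ is then the least integer power of two that is at least $q_a(z)$. There are at most $\Lambda$ possible scales, and $\sum_z\ell_a(z)\le2$.

For each dose $z$ and scale $\ell$, form a bipartite vertex set with a copy of $\{0,\dots,\lfloor1/(h\ell)\rfloor\}$ on each side. It has at most $4/(h\ell)$ vertices. If $\ell_a(z)=\ell$, the *edge of $(a,z)$* joins the left vertex $\lfloor F_a(z-1)/(h\ell)\rfloor$ to the right vertex $\lfloor F_a(z)/(h\ell)\rfloor$.

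Given a list $b_1,\dots,b_n$ of actions, a *path for $(a,z)$* is a sequence of indices $i_1,\dots,i_L$, with $L<\Lambda$, such that:

- every $b_{i_j}$ has scale $\ell_a(z)$ at $z$;
- the edges of the pairs $(b_{i_j},z)$, in order, form a simple path between the endpoints of the edge of $(a,z)$.

The length $L$ is odd, and in a monotone environment
$$\Big|m_a(z)-\sum_{j=1}^L(-1)^{j-1}m_{b_{i_j}}(z)\Big|\le\Lambda h\,\ell_a(z).\tag{1}$$
To see this, substitute Lemma 3.3. At each of the $L+1$ vertices, two values of the same $1$-Lipschitz function occur with opposite signs. Their arguments differ by at most $h\ell_a(z)$.

For any $\mu(z)\in[0,1]$, inequality (1) also holds with every $m_b(z)$ replaced by $m_b(z)-\mu(z)q_b(z)$. This is because $G_z(x)-\mu(z)x$ and $H_z(x)-\mu(z)x$ remain $1$-Lipschitz.

**Lemma B.1.** *For $\kappa\in[1,K]$, one can construct from the marginals a list $b_1,\dots,b_n$ in $\mathcal A'$, with repetitions allowed and $1\le n\le8K\kappa\Lambda^2h^{-3}$, such that the following holds. Each $a\in\mathcal A'$ has a set $S_a$ of relevant doses, and for each $z\in S_a$ there are $p_a(z)$ paths for $(a,z)$ with pairwise disjoint index sets, where*
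$$\sum_{z\notin S_a}q_a(z)\le2h,\qquad p_a(z)\ge\frac\kappa{2h},\qquad\sum_{z\in S_a}\frac{\ell_a(z)}{p_a(z)}\le\frac{2h^2}\kappa.\tag{2}$$
*The set $S_a$ and the paths depend on $a$ only through its relevant doses, scales and edges.*

*Proof.* For each $(z,\ell)$, keep initially empty graphs, called layers $1,2,\dots$, on the vertex set above. For $z$ relevant to $a$, let $c_a(z)$ be the first layer of $(z,\ell_a(z))$ in which the endpoints of the edge of $(a,z)$ are not joined by a path of fewer than $\Lambda$ edges. Put
$$\Phi(a)=\sum_{z\text{ relevant to }a}\frac{\ell_a(z)}{c_a(z)}.$$
While some $a\in\mathcal A'$ has $\Phi(a)>h^2/\kappa$, append it to the list. For each of its relevant doses $z$, insert its edge into layer $c_a(z)$. Initially $\Phi(a)\ge1-h>h^2$, so at least one step occurs.

No layer contains parallel edges or a cycle of length at most $\Lambda$. A simple graph with $V$ vertices and at least $2V$ edges has a subgraph of minimum degree three. Breadth-first search there finds a cycle of length at most $2\lceil\log_2V\rceil$. Here $V\le4K/h^2$, so that length is at most $\Lambda$. Each layer of $(z,\ell)$ therefore has at most $8/(h\ell)$ edges.

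Sum the values of $\Phi$ at the first $n$ selections. An edge inserted in layer $c\le n$ contributes $\ell/c$, so
$$\frac{nh^2}\kappa\le K\Lambda\cdot\frac8h\cdot(1+\log n).$$
At $n=\lfloor8K\kappa\Lambda^2h^{-3}\rfloor+1$ we have $1+\log n\le\Lambda$, and the inequality fails. This proves termination and the bound on $n$.

At termination, let $S_a$ contain the relevant doses with $c_a(z)>\kappa/h$. Irrelevant doses have total mass at most $h$. The other doses outside $S_a$ have mass at most $(\kappa/h)\Phi(a)\le h$.

For $z\in S_a$, choose by a fixed rule one short path from each earlier layer. Each index contributes at most one edge for dose $z$, so these paths have disjoint index sets. Their number is $p_a(z)=c_a(z)-1\ge c_a(z)/2$, which gives (2). ∎

### B.2 Proof of Proposition 5.1

Apply Lemma B.1 with $\kappa=D$. Play each entry $b_i$ once, observing $(Z_i,Y_i)$.

If $z\in S_a$ and $i$ is the $j$th index of a chosen path for $(a,z)$, set $w_a(i,z)=(-1)^{j-1}/p_a(z)$. Otherwise set $w_a(i,z)=0$. Return
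$$\hat f(a)=\sum_{i=1}^nY_i\,w_a(i,Z_i).$$
By (1) and (2), the bias is at most $2\Lambda h+2h\le3\Lambda h$. The summands are independent. After centering they are bounded by $4h/D$, and their total variance is at most
$$\sum_{i,z}q_{b_i}(z)w_a(i,z)^2\le\Lambda\sum_{z\in S_a}\frac{\ell_a(z)}{p_a(z)}\le\frac{2\Lambda h^2}D.$$
Bernstein's inequality with $x=2\Lambda D$ bounds the random error by $9\Lambda h$, except with probability $2e^{-2\Lambda D}$.

For each dose there are at most $1+\Lambda(2K/h^2)^2\le e^\Lambda$ possibilities for its relevance, scale and edge. The number of distinct estimators is thus at most $\min\{N,e^{\Lambda K}\}\le e^{\Lambda D}$. A union bound gives failure probability at most $2e^{-\Lambda}\le T^{-2}$. ∎

### B.3 Proof of Proposition 5.2

**Step 1: A reference model.** Ignore doses that no action in $\mathcal A'$ can produce. For a distribution $\rho$ on $\mathcal A'$, write $q_\rho$ and $m_\rho$ for the corresponding mixtures. Choose $\rho$ to maximize $\sum_z\log q_\rho(z)$. Differentiating toward the point mass at $a$, and then applying Cauchy–Schwarz, gives
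$$\sum_z\frac{q_a(z)}{q_\rho(z)}\le K,\qquad\sum_z\frac{q_a(z)}{\sqrt{q_\rho(z)}}\le\sqrt K\qquad(a\in\mathcal A').\tag{3}$$
Define
$$\mu(z)=m_\rho(z)/q_\rho(z)\in[0,1],\qquad e_a(z)=m_a(z)-\mu(z)q_a(z).$$
Then $|e_a(z)|\le q_a(z)$. In a conditionally benign environment, all the residuals $e_a(z)$ vanish.

Collect $2\Lambda$ batches of $n_0=\lceil2048K^{3/2}h^{-2}\rceil$ rounds, drawing actions independently from $\rho$. For batch $r$, let
$$\hat\mu^r(z)=\frac1{n_0q_\rho(z)}\sum_{\text{batch }r}Y\mathbf 1\{Z=z\}.$$
Apply Bernstein's inequality to each dose with $x=\Lambda$, and use (3). Except with probability $2Ke^{-\Lambda}$, all $a\in\mathcal A'$ satisfy
$$\sum_zq_a(z)|\hat\mu^1(z)-\mu(z)|\le\sqrt{2\Lambda K/n_0}+\Lambda K/n_0\le\Lambda h.\tag{4}$$

**Step 2: Checking one action.** To *check $b$ with effort $t$*, play it in $2\Lambda$ fresh batches of $t$ rounds. Let $\hat m^r(z)$ be the average of $Y\mathbf 1\{Z=z\}$ in batch $r$. On the support of $q_b$, define
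$$X^r(z)=\frac{\hat m^r(z)-q_b(z)\hat\mu^r(z)}{\sigma(z)},\qquad\sigma(z)^2=\frac{q_b(z)}t+\frac{q_b(z)^2}{n_0q_\rho(z)}.$$
The check *fires* if at least half of the $\Lambda$ products $\langle X^{2r-1},X^{2r}\rangle$ exceed $4\sqrt K$.

When $Z$ has law $q$, the vector $(Y\mathbf 1\{Z=z\})_z$ has covariance at most $\operatorname{diag}(q)$ in the semidefinite order. Hence the $X^r$ are i.i.d. with covariance $\Sigma\preceq I$ and mean $u$, where $u(z)=e_b(z)/\sigma(z)$. Each product has mean $\|u\|^2$ and variance
$$\operatorname{tr}(\Sigma^2)+2u^\top\Sigma u\le K+2\|u\|^2.$$
If $u=0$, Chebyshev's inequality shows that a product exceeds $4\sqrt K$ with probability at most $1/16$. If $\|u\|^2\ge64\sqrt K$, it fails to do so with probability at most $(16/15)^2(1/4096+1/32)<1/16$. In either case, the check errs with probability at most $2^\Lambda16^{-\Lambda/2}=2^{-\Lambda}$.

**Step 3: The procedure.** Apply Lemma B.1 with $\kappa=1$, so that $n\le8K\Lambda^2h^{-3}$. Let $j_*=\lceil\log_2(4n)\rceil\le\Lambda$.

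For each $j\in[j_*]$, draw $\lceil4\Lambda^2n2^{-j}\rceil$ independent uniform indices from $[n]$. Check their actions with effort $t_j=\lceil512\sqrt K\,2^j\rceil$. Reject if any check fires. Otherwise return
$$\hat f(a)=\sum_zq_a(z)\hat\mu^1(z).$$

The number of rounds is $O(\Lambda n_0+\Lambda^4n\sqrt K)=\tilde O(K^{3/2}h^{-3})$. There are at most $5\Lambda^2n$ checks. A conditionally benign environment is therefore rejected with probability at most $5\Lambda^2n2^{-\Lambda}\le T^{-2}$.

**Step 4: Large residuals are detected.** If $\sum_z|e_a(z)|\le7\Lambda h$ for all $a\in\mathcal A'$, then (4) makes any returned estimate accurate. Otherwise, fix an $a$ that violates this bound. It suffices to show that the procedure rejects with probability at least $1-T^{-2}$.

Let $S$ consist of the doses $z\in S_a$ with
$$|e_a(z)|\ge2\Lambda h\,\ell_a(z)\qquad\text{and}\qquad|e_a(z)|\ge\frac{\Lambda h\,q_a(z)}{\sqrt{Kq_\rho(z)}}.$$
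Doses outside $S_a$ contribute at most $2h\le\Lambda h$ to $\sum_z|e_a(z)|$. Those failing the first inequality contribute at most $4\Lambda h$. By (3), those failing the second contribute at most $\Lambda h$. Writing $\delta_z=|e_a(z)|/\Lambda$, we obtain $\sum_{z\in S}\delta_z\ge h$.

For $z\in S$, the residual version of (1) shows that each chosen path contains an index $i$ with $|e_{b_i}(z)|\ge\delta_z/2$. Select one such index per path and say that it *witnesses* $z$. Put
$$W_i=\sum_{z\text{ witnessed by }i}\frac{\delta_z^2}{\ell_a(z)}\in[0,1].$$
By Cauchy–Schwarz and (2),
$$\sum_iW_i=\sum_{z\in S}\frac{p_a(z)\delta_z^2}{\ell_a(z)}\ge\frac{(\sum_{z\in S}\delta_z)^2}{\sum_{z\in S}\ell_a(z)/p_a(z)}\ge\frac12.$$
We also have $W_i\le2^{-j_*}+\sum_{j=1}^{j_*}2^{-j}\mathbf 1\{W_i>2^{-j}\}$ and $n2^{-j_*}\le1/4$. So for some $j$, at least $2^j/(4\Lambda)$ indices have $W_i>2^{-j}$. The procedure draws one of them at level $j$, except with probability $e^{-\Lambda}$.

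Consider the check of such an index $i$. If $i$ witnesses $z$, then $q_{b_i}(z)\le\ell_a(z)\le2q_a(z)$. The second inequality defining $S$ now gives
$$u(z)^2\ge\frac12\min\Big\{\frac{t_j\delta_z^2}{4\ell_a(z)},\ \frac{n_0q_\rho(z)\delta_z^2}{16q_a(z)^2}\Big\}\ge\min\Big\{\frac{t_j\delta_z^2}{8\ell_a(z)},\ 64\sqrt K\Big\}.$$
Summing over the witnessed doses yields $\|u\|^2\ge\min\{t_jW_i/8,\,64\sqrt K\}=64\sqrt K$. The indices are drawn independently of the samples, so Step 2 applies. The procedure rejects except with probability $e^{-\Lambda}+2^{-\Lambda}\le T^{-2}$. ∎

### B.4 Proof of Theorem 5.3

For the analysis, complete all phases even if they extend past round $T$. There are $O(\log(2T))$ phases, each uses fresh samples, and the last resolution lies in $[\eta/2,\eta]$. The failure events in Propositions 5.1 and 5.2 therefore add $O(1)$ to expected regret. Suppose none occurs.

An optimal action then always survives. Every survivor of phase $h$ is within $48\Lambda h$ of optimal, so every action played during phase $h$ is within $96\Lambda h$ of optimal.

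Each phase lasts $\tilde O(KDh^{-3})$ rounds. The phases together cost $\tilde O(KD\eta^{-2})$ regret, which is $\tilde O(\eta T)$ by the assumption on $\eta$. The remaining rounds cost at most $48\Lambda\eta T$, whichever survivors are played.

In a conditionally benign environment, **Test** never rejects. Each phase then lasts $\tilde O(K\min\{\sqrt K,D\}h^{-3})$ rounds, and the phases together cost $\tilde O(K\min\{\sqrt K,D\}\eta^{-2})$. C-UCB adds $\tilde O(\sqrt{KT})$. ∎

## Appendix C: Proof of the Impossibility Result

### C.1 The Environments

Let $k=\lfloor(K+2)/4\rfloor\ge K/5$. Fix an integer $J\ge1$, put $\gamma=1/(32J)$, and define
$$x_{j,-1}=\frac34+\frac{2j-1}{8J},\qquad x_{j,+1}=\frac34+\frac{2j}{8J}\qquad(j\in[J]).$$
These points lie in $[3/4,1]$ and have spacing $4\gamma$. Let $\mathcal C$ be a list of vectors in $\{\pm1\}^k$, to be chosen below.

**Doses.** The hidden variable is $U=(I,V)$, uniform on $[k]\times[0,1]$. A *safe action* gives everyone dose $2$. The other actions form $kJ$ *blocks* $B=(r,j)\in[k]\times[J]$, with one action $(B,s)$ for each $s\in\mathcal C$. This action gives
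$$Z=2(I+r)-3+\mathbf 1\{V>x_{j,s_I}\}\in[4k-2]\subseteq[K].$$
Every potential dose is nondecreasing in the lexicographic order of $(I,V)$, so there are no defiers.

**Rewards.** Each block has a parameter $\theta_B\in\{-1,0,1\}^k$. Let $\varphi_{r,i}$ interpolate linearly between the values
$$\varphi_{r,i}(0)=0,\qquad\varphi_{r,i}(x_{j,\pm1})=\pm\gamma\,x_{j,\pm1}\,\theta_{(r,j),i}.$$
Its slopes have absolute value at most $1/2$.

Given $U=(i,v)$, potential rewards are Bernoulli. Dose $2(i+r)-3$ has mean $1/2+\varphi_{r,i}'(v)$ for $r\in[k]$. Other odd doses have mean $1/2$, and even doses have mean $(1+\gamma)/2$.

These environments are monotone and share the same marginals. The one with all parameters zero is conditionally benign.

The safe action has mean $1/2+\gamma/2$. For $B=(r,j)$,
$$f(B,s)=\frac12+\frac\gamma k\sum_{i=1}^k\Big(x_{j,s_i}s_i\theta_{B,i}+\frac{1-x_{j,s_i}}2\Big).$$
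Call $\theta$ *dull* if $\langle s,\theta\rangle\le k/8$ for all $s\in\mathcal C$. Since $1-x_{j,\pm1}\le1/4$,
$$f(B,s)-\tfrac12\ \begin{cases}\le\gamma/8&\text{if }\theta_B=0,\\ \le\gamma/2&\text{if }\theta_B\text{ is dull},\\ \ge3\gamma/4&\text{if }\theta_B=s.\end{cases}\tag{5}$$

**Signals.** Give block $B$ an i.i.d. sequence of signals $(i,\xi)$, where $i$ is uniform on $[k]$ and $\xi\in\{\pm1\}$ has conditional mean $2\gamma\theta_{B,i}$. A play of $(B,s)$ can be simulated from the next signal without knowing $\theta_B$:

- With probability $x_{j,s_i}$, output dose $2(i+r)-3$ and reward $(1+s_i\xi)/2$.
- Otherwise, output dose $2(i+r)-2$ and an independent Bernoulli$((1+\gamma)/2)$ reward.

Write $P_Q^n$ for the law of the first $\lfloor n\rfloor$ signals when the parameter is drawn from $Q$. The subscripts $\theta$, $\mathcal C$ and $\mathsf U$ denote a point mass, the uniform law on the list $\mathcal C$, and the uniform law on $\{\pm1\}^k$.

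### C.2 Hiding a Good Block

**Lemma C.1.** *There is a universal $c_1>0$ such that the following holds for all $\kappa\in[1,K]$ and $J\ge1$. There are a list $\mathcal C$ of length at most $e^\kappa$ and a law $Q$ on dull vectors with*
$$\begin{aligned}\mathrm{TV}(P_{\mathcal C}^n,P_Q^n)&\le\tfrac14&&\text{for }n\le c_1\kappa J^2,\\ \mathrm{TV}(P_{\mathcal C}^n,P_0^n)&\le\tfrac14&&\text{for }n\le c_1\min\{\sqrt K,\kappa\}J^2.\end{aligned}$$

*Proof.* We use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ throughout. For any two parameters, the $\chi^2$ divergence for one signal is at most $(4\gamma)^2/(1-4\gamma^2)\le17\gamma^2$. Hence
$$1+\chi^2(P_\theta^n\|P_{\theta'}^n)\le e^{17\gamma^2n}.\tag{6}$$
Let $\kappa_0$ be a large universal constant. If $\kappa<\kappa_0$, take a list of one vector and let $Q$ be the point mass at zero. Both claims follow from (6) for small $c_1$.

Otherwise, draw $L=\lfloor e^{\kappa/2000}\rfloor$ independent uniform vectors. Independence, convexity of $\chi^2$ in its second argument, and (6) give
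$$\mathbb E_{\mathcal C}\,\chi^2(P_{\mathcal C}^n\|P_{\mathsf U}^n)=\frac1L\,\mathbb E_{\theta\sim\mathsf U}\,\chi^2(P_\theta^n\|P_{\mathsf U}^n)\le\frac{e^{17\gamma^2n}}L.$$
At $n=(\log L)/(34\gamma^2)$, this is at most $L^{-1/2}$. For large $\kappa_0$, we can thus fix a list with $\mathrm{TV}(P_{\mathcal C}^n,P_{\mathsf U}^n)\le1/8$. The same bound holds for all smaller $n$, and so for $n\le c_1\kappa J^2$.

By Hoeffding's inequality, a uniform vector fails to be dull with probability at most $Le^{-k/128}$. This is at most $1/8$, since $k\ge\kappa/5$ and $\kappa\ge\kappa_0$. Let $Q$ be $\mathsf U$ conditioned on dullness. Then $\mathrm{TV}(P_Q^n,P_{\mathsf U}^n)\le1/8$, which proves the first claim.

For independent uniform $\theta,\theta'$,
$$1+\chi^2(P_{\mathsf U}^n\|P_0^n)=\mathbb E\Big(1+\frac{4\gamma^2\langle\theta,\theta'\rangle}k\Big)^{\lfloor n\rfloor}\le\exp(8n^2\gamma^4/k).$$
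Thus $\mathrm{TV}(P_{\mathsf U}^n,P_0^n)\le1/8$ for $n\le c_1\sqrt K J^2$ and small $c_1$. The triangle inequality proves the second claim. ∎

Let $N_B$ count the plays in block $B$.

**Lemma C.2.** *Draw the block parameters independently from a law $Q'$ on dull vectors. Let $0<n\le T/2$ satisfy $\mathrm{TV}(P_{\mathcal C}^n,P_{Q'}^n)\le1/4$. If a policy has $\mathbb EN_B\le n/4$ for some block $B$, then its regret is at least $T/(512J)$ in some monotone environment.*

*Proof.* By Markov's inequality, $\{N_B\le n\}$ has probability at least $3/4$. This event is determined by the first $\lfloor n\rfloor$ signals of $B$ and by randomness independent of those signals.

Now draw $\theta_B$ uniformly from $\mathcal C$, leaving the other laws unchanged. The event still has probability at least $1/2$. On it, at least $T/2$ plays fall outside $B$, and by (5) each loses at least $\gamma/4$. The average regret is at least $\gamma T/16=T/(512J)$. ∎

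### C.3 Proof of Theorem 4.1

**Benign regret.** Use $K$ actions, each fixing a different dose, and apply the classical lower bound from Section 2.2.

**Monotone regret.** Take
$$J=\lceil C_1(T/(K\kappa))^{1/3}\rceil,\qquad n=\min\{c_1\kappa J^2,\ T/2\}.$$
For a large universal $C_1\ge8$, we have $kJn\ge4T$. Since $\sum_BN_B\le T$, some block has $\mathbb EN_B\le n/4$ under the prior $Q$ of Lemma C.1. Lemma C.2 gives
$$R_M\ge\frac T{512J}\ge c_2(K\kappa)^{1/3}T^{2/3}\tag{7}$$
for a universal $c_2>0$.

**The tradeoff.** Suppose $R_M\le T/1024$, and now take
$$J=\Big\lfloor\frac T{1024R_M}\Big\rfloor\ge\frac T{2048R_M},\qquad n=\min\big\{c_1\min\{\sqrt K,\kappa\}J^2,\ T/2\big\}.$$
Consider a policy that realizes $(R_B,R_M)$ on these marginals. Since $R_M<T/(512J)$, Lemma C.2 applied to the point mass at zero forces $\mathbb EN_B>n/4$ for every block in the benign environment. By (5), each such play loses at least $\gamma/4$. Therefore
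$$R_B\ge\frac\gamma4\cdot kJ\cdot\frac n4=\frac{kn}{512}.$$
By (7), $\kappa J^2=O(\kappa(T/(K\kappa))^{2/3})=O(T)$. Hence $n=\Omega(\min\{\sqrt K,\kappa\}J^2)$, and
$$R_BR_M^2=\Omega\big(K\min\{\sqrt K,\kappa\}\,T^2\big).$$

In both constructions, $kJ=O(K^{2/3}T^{1/3})=O(T)$. They use at most $1+kJe^\kappa\le CTe^\kappa\le N$ actions for a large universal $C$. ∎
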